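# Finding and Listing Admissible Sets for Every Separation Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graphical criteria such as the back-door and front-door criteria say which sets of variables may be plugged into an identification formula. Algorithms that search for such sets have been designed one criterion at a time. We classify the search problem for every criterion made of finitely many d-separation, non-ancestry and inclusion conditions, and hence for every do-calculus derivation with unknown sets. Either admissible sets can be found in polynomial time and listed with polynomial delay, or deciding whether any exist is NP-complete. A second dichotomy holds for finding the cheapest sets and listing by cost. Both are decidable from the criterion. Concretely, a minimum-cost front-door set is obtained from one minimum cut, while finding sets for the napkin criterion, or one adjustment set for four effects, is NP-complete.

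## 1 Introduction

When an experiment cannot be run, the effect of an intervention must be computed from observational data and causal assumptions, usually encoded in a causal diagram. The do-calculus [20] converts separation statements in the diagram into formulas for the effect $P(\mathbf y\mid do(\mathbf x))$.

Applied work tends to reuse a few formulas with well-understood estimators. The best known are the back-door (BD) and front-door (FD) formulas,

$$\sum_{\mathbf z}P(\mathbf y\mid \mathbf x,\mathbf z)P(\mathbf z)\qquad\text{and}\qquad\sum_{\mathbf z}P(\mathbf z\mid\mathbf x)\sum_{\mathbf x'}P(\mathbf y\mid\mathbf x',\mathbf z)P(\mathbf x').$$

Each comes with a criterion for testing a proposed set $\mathbf Z$. The investigator must still find a set that passes the test, can be measured, and is affordable.

This search problem has been solved for BD adjustment [26] and for adjustment under selection bias [7]. Jeong, Tian and Bareinboim [14] showed how to find an FD set with $\mathbf I\subseteq\mathbf Z\subseteq\mathbf R$ and how to list all such sets with polynomial delay. Wienöbst, van der Zander and Liśkiewicz [28] found one in linear time. Both papers leave minimum-size FD sets open. Recent work weakens the FD criterion [30], makes it complete [11], and gives algorithms for the new versions [11, 32].

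Each of these search algorithms rests on an argument specific to its criterion. General tools exist for *testing* given sets [25, 29]. But every do-calculus derivation with unknown sets defines another criterion, and to our knowledge no general result says which criteria can be *searched* efficiently. We provide one. Our contributions are the following.

1. For every *separation criterion* (Def. 2), either admissible sets can be found in polynomial time and listed with polynomial delay, or their existence is NP-complete. A finite test on the criterion tells which case holds (Thms. 1 and 2).
2. For every separation criterion, either the admissible sets can be listed in order of cost with polynomial delay, or finding the cheapest is NP-hard. This too is decidable (Thm. 3).
3. All three resulting classes contain natural criteria. Minimum-cost FD sets can be found in polynomial time, which answers the question of [14, 28] (Thm. 4). The napkin criterion and simultaneous BD adjustment are NP-complete (Thm. 5).

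The proofs use the dichotomy theorems for constraint satisfaction. Prop. 1 shows that a tool of this strength is needed, because our first dichotomy implies the Feder–Vardi dichotomy.

## 2 Preliminaries

**Notation.** A causal diagram $\mathcal G$ has a node set $\mathbf V$, directed and bidirected edges, no loops, and no directed cycles. It has $n$ nodes and $m$ edges. The ancestors $An(\mathbf A)$ and descendants $De(\mathbf A)$ include $\mathbf A$. The graph $\mathcal G_{\overline{\mathbf A}}$ omits the edges with an arrowhead in $\mathbf A$, and $\mathcal G_{\underline{\mathbf A}}$ omits the directed edges leaving $\mathbf A$.

A *walk* may repeat nodes, and each step has a kind $e\in\{\to,\leftarrow,\leftrightarrow\}$. We write $\bar e$ for the reversed kind. For disjoint sets, $(\mathbf A\perp\mathbf B\mid\mathbf C)$ denotes d-separation. It holds exactly when no walk from $\mathbf A$ to $\mathbf B$ is *open*, meaning that its colliders lie in $\mathbf C$ and its non-colliders lie outside $\mathbf C$ [23].

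**Classic criteria.** A set $\mathbf Z$ disjoint from $\mathbf X\cup\mathbf Y$ satisfies the BD criterion relative to $(\mathbf X,\mathbf Y)$ if $\mathbf Z\cap De(\mathbf X)=\emptyset$ and $(\mathbf X\perp\mathbf Y\mid\mathbf Z)$ in $\mathcal G_{\underline{\mathbf X}}$.

**Definition 1** (FD criterion [20], as in [14])**.** A set $\mathbf Z$ disjoint from $\mathbf X\cup\mathbf Y$ is an *FD set* if

1. every directed path from $\mathbf X$ to $\mathbf Y$ meets $\mathbf Z$;
2. $(\mathbf X\perp\mathbf Z\mid\emptyset)$ in $\mathcal G_{\underline{\mathbf X}}$;
3. $(\mathbf Z\perp\mathbf Y\mid\mathbf X)$ in $\mathcal G_{\underline{\mathbf Z}}$.

**Constraint satisfaction.** A *structure* $\mathcal B$ is a finite domain $D$ with finitely many relations. An instance of $\mathrm{CSP}(\mathcal B)$ asks for a map $\varphi$ from variables to $D$ that sends specified tuples of variables into specified relations.

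A *polymorphism* is an operation $f:D^q\to D$ that, applied coordinatewise to any $q$ tuples of a relation, returns a tuple of that relation. A 4-ary operation is *Siggers* if $f(a,r,e,a)=f(r,a,r,e)$ for all $a,r,e$. An operation of arity $q\ge2$ is *cyclic* if rotating its arguments does not change its value.

**Fact 1** ([5, 31]; see [3] for this form)**.** If $\mathcal B$ has a Siggers polymorphism, then $\mathrm{CSP}(\mathcal B)$ is in P. Otherwise it is NP-complete.

Suppose $\mathcal B$ also carries cost functions $c_1,\dots,c_k:D\to\{0,1\}$. Given nonnegative rational weights $w_j(v)$, the problem $\mathrm{VCSP}(\mathcal B)$ minimizes $\sum_{j,v}w_j(v)c_j(\varphi(v))$ over the solutions of a CSP instance. A *fractional polymorphism* is a probability distribution on $q$-ary polymorphisms such that

$$\mathbb E_f\,c_j(f(a_1,\dots,a_q))\le\frac1q\sum_{i=1}^q c_j(a_i)\quad\text{for all }j\text{ and all }a_1,\dots,a_q.\tag{1}$$

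It is *cyclic* if every operation in its support is cyclic.

**Fact 2** ([16, 17] with Fact 1; see [4] for this form)**.** If $\mathcal B$ has a cyclic fractional polymorphism, then $\mathrm{VCSP}(\mathcal B)$ is solvable in polynomial time. Otherwise it is NP-hard.

**Fact 3** ([2, 3])**.** If a set of operations on a finite domain is closed under composition and contains the projections and a Siggers operation, then it contains a cyclic operation.

## 3 Finding Admissible Sets

We first define the criteria to be classified. Their conditions say that certain walks are absent. We describe these walks by finite tables, as the CIfly framework does for testing given sets [29].

**Definition 2** (Separation criterion)**.** A separation criterion $\mathcal C$ has finitely many set names, each declared *given*, *sought* or *auxiliary*. Once a set of nodes is assigned to each name, the *type* $\tau(v)$ of a node is the collection of names whose sets contain it. The criterion also has a *table*, consisting of

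- a finite set $Q$ of states;
- subsets $\mathrm{Start}(\tau),\mathrm{Stop}(\tau)\subseteq Q$ for each type $\tau$;
- a relation $\delta(\tau,e,\tau')\subseteq Q\times Q$ for all types $\tau,\tau'$ and step kinds $e$.

A walk $v_0,e_1,v_1,\dots,e_r,v_r$, with $r\ge0$, is *forbidden* if there are states $q_0,\dots,q_r$ such that

$$q_0\in\mathrm{Start}(\tau(v_0)),\qquad(q_{i-1},q_i)\in\delta(\tau(v_{i-1}),e_i,\tau(v_i)),\qquad q_r\in\mathrm{Stop}(\tau(v_r)).$$

A tuple $(\mathbf Z_1,\dots,\mathbf Z_k)$ of sought sets is *admissible* relative to the given sets if the auxiliary sets can be chosen so that no walk is forbidden.

**Example 1.** The disjoint union of two tables expresses the conjunction of their conditions. Each of the following has a table, where the sets may be any Boolean combinations of named sets.

- *Inclusion and disjointness.* Forbid walks of length zero at the offending types.
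- *Interception and non-ancestry.* One state suffices to follow directed walks from $\mathbf A$ to $\mathbf B$ that avoid $\mathbf C$.
- *$(\mathbf A\perp\mathbf B\mid\mathbf C)$ in $\mathcal G_{\overline{\mathbf S}\,\underline{\mathbf T}}$.* Two states record whether the walk arrived by an arrowhead. Start in $\mathbf A$ without an arrowhead and stop in $\mathbf B$. Allow a step if its edge is not removed and it makes the current node a collider exactly when that node is in $\mathbf C$.

**Example 2.** The last item covers the premises of Rules 1 and 2 of the do-calculus. Rule 3 removes the edges into $\mathbf Z\setminus An(\mathbf W)$, with ancestors taken in $\mathcal G_{\overline{\mathbf X}}$. Replace $An(\mathbf W)$ by an auxiliary set that contains $\mathbf W$ and is closed under parents in $\mathcal G_{\overline{\mathbf X}}$. A larger such set only retains more edges, so some choice works exactly when the least one does.

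Thus the premises of every do-calculus derivation over named sets form a separation criterion. The BD, FD and conditional FD [12] criteria are instances. So is the requirement that the named sets fit a fixed cluster diagram [1] after all other nodes are projected out, since each missing edge forbids one kind of walk.

Fix a criterion $\mathcal C$. The problem $\mathrm{Find}(\mathcal C)$ receives $\mathcal G$, the given sets, and bounds $\mathbf I_j\subseteq\mathbf R_j$. As in [14], it asks for an admissible tuple with $\mathbf I_j\subseteq\mathbf Z_j\subseteq\mathbf R_j$ for all $j$, or for $\bot$ if there is none. We classify it in three steps.

### Step 1: Compiling the criterion

A *label* is a pair $(\tau,S)$ with $\mathrm{Start}(\tau)\subseteq S\subseteq Q\setminus\mathrm{Stop}(\tau)$. The set $S$ bounds the states in which a walk can reach a node. Let $D$ be the set of labels. We assume $D\neq\emptyset$, since otherwise nothing is admissible in a nonempty diagram.

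For $e\in\{\to,\leftrightarrow\}$, let $E^e$ contain the pairs $((\tau,S),(\tau',S'))$ such that $\delta(\tau,e,\tau')$ maps $S$ into $S'$ and $\delta(\tau',\bar e,\tau)$ maps $S'$ into $S$. This subset construction is familiar from database theory [6, 10].

The *profile* $\lambda(v)$ of a node records which given sets contain it and, for each $j$, whether it lies in $\mathbf I_j$, in $\mathbf R_j\setminus\mathbf I_j$, or outside $\mathbf R_j$. Let $U_\lambda$ be the set of labels whose type is consistent with the profile $\lambda$.

**Definition 3** (Template)**.** The *template* $\mathcal H$ of $\mathcal C$ has domain $D$ and relations $U_\lambda$ and $E^e_{\lambda\mu}=E^e\cap(U_\lambda\times U_\mu)$, for all profiles $\lambda,\mu$ and $e\in\{\to,\leftrightarrow\}$. Its cost function $c_j$ is $1$ on the labels whose type contains the name $\mathbf Z_j$, and $0$ elsewhere.

The template depends only on the criterion. An input to $\mathrm{Find}(\mathcal C)$ gives a *compiled instance* of $\mathrm{CSP}(\mathcal H)$. Its variables are the nodes. Each node $v$ is constrained by $U_{\lambda(v)}$, and each edge of kind $e$ from $u$ to $v$ by $E^e_{\lambda(u)\lambda(v)}$.

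**Lemma 1** (Correctness of compilation)**.** *A tuple is admissible and within the bounds if and only if the compiled instance has a solution $\varphi$ with $\mathbf Z_j=\{v:c_j(\varphi(v))=1\}$ for all $j$.*

**Example 3.** For condition 1 of the FD criterion, a label is a type together with one mark. Nodes of $\mathbf X$ must be marked and nodes of $\mathbf Y$ unmarked. An edge $u\to v$ is violated when $u$ is marked, $u\notin\mathbf Z$, and $v$ is unmarked.

### Step 2: Solving the tractable case

Suppose $\mathcal H$ has a Siggers polymorphism. By Lemma 1 and Fact 1, there is a polynomial-time test, Feasible, for the existence of an admissible tuple within given bounds. Alg. 1 uses it to construct one.

```
Algorithm 1  FindSets(G, given sets, I, R)
1: if not Feasible(I, R): return ⊥
2: for each j and each v in R_j \ I_j:
3:     if Feasible still holds with v added to I_j: add v to I_j
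4:     else: remove v from R_j
5: return (I_1, ..., I_k)
```

### Step 3: Proving hardness in every other case

If $\mathcal H$ has no Siggers polymorphism, then $\mathrm{CSP}(\mathcal H)$ is NP-complete. Its instances, however, may contain loops and directed cycles, and so need not be causal diagrams. Guzmán-Pro and Martin [13] proved that hard digraph homomorphism problems stay hard on acyclic inputs of bounded depth. We prove a version that allows bidirected edges and bounds. It is quantitative, which lets us handle costs in Section 4.

**Definition 4** (Layered template)**.** Take an $h\times h$ array of *cells*. The structure $\mathcal H_h$ has elements $(a,\alpha)$, where $a\in D$ and $\alpha$ is a cell, and costs $c_j(a,\alpha)=c_j(a)$. For all profiles $\lambda,\mu$, it has a separate relation

- $U_\lambda\times\{\alpha\}$ for each cell $\alpha$;
- $\{((a,\alpha),(b,\beta)):(a,b)\in E^\to_{\lambda\mu}\}$ for each pair of cells with $\alpha$ in an earlier row than $\beta$;
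- $\{((a,\alpha),(b,\beta)):(a,b)\in E^\leftrightarrow_{\lambda\mu}\}$ for each pair of distinct cells in the same row.

**Lemma 2** (Layered instances are diagrams)**.** *For each $h$, $\mathrm{CSP}(\mathcal H_h)$ reduces in polynomial time to $\mathrm{Find}(\mathcal C)$. The reduction produces maximal ancestral graphs [22] whose directed paths have fewer than $h$ edges. It uses at most one node per variable and preserves optimal costs up to a known additive constant.*

For a 4-ary polymorphism $f$ of $\mathcal H_h$ and a cell $\alpha$, let $f_\alpha(a_1,\dots,a_4)$ be the first coordinate of $f((a_1,\alpha),\dots,(a_4,\alpha))$. Let $N=|D|^{|D|^4}$ be the number of 4-ary operations on $D$.

**Lemma 3** (Most cells recover the template)**.** *The operation $f_\alpha$ is a polymorphism of $\mathcal H$ for all but at most $2Nh$ of the $h^2$ cells. If $f$ is Siggers, then so is every $f_\alpha$.*

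Together, the three steps give the first dichotomy.

**Theorem 1** (Dichotomy for finding)**.** *Let $\mathcal C$ be a separation criterion with template $\mathcal H$.*

1. *If $\mathcal H$ has a Siggers polymorphism, then FindSets solves $\mathrm{Find}(\mathcal C)$ in polynomial time.*
2. *Otherwise, deciding whether an admissible tuple exists within the bounds is NP-complete. This holds even on maximal ancestral graphs whose directed paths have length bounded by a constant depending on $\mathcal C$.*

*Which case holds is decidable from $\mathcal C$.*

**Remark.** Under the exponential time hypothesis, no NP-complete finite-domain CSP can be solved in time subexponential in the number of variables [15]. By Lemma 2, case 2 then has no $2^{o(n)}$ algorithm, while exhaustive search takes $2^{O(n)}$ time.

The next result is proved without Fact 1. It shows that restricting attention to do-calculus premises would not make the classification easier.

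**Proposition 1.** *For every structure $\mathcal B$, there is a criterion $\mathcal C$, consisting only of inclusions and premises of Rule 1, whose existence problem is polynomial-time equivalent to $\mathrm{CSP}(\mathcal B)$.*

## 4 Enumerating Admissible Sets

A listing algorithm has *polynomial delay* if it spends polynomial time before its first output, between outputs, and after its last output. The branching scheme of [14, 26] needs only a feasibility test that accepts bounds. It therefore applies to every tractable criterion.

```
Algorithm 2  ListSets(G, given sets, I, R)
1: if not Feasible(I, R): return
2: if I_j = R_j for all j: output (I_1, ..., I_k) and return
3: choose j and v in R_j \ I_j
4: call ListSets with v added to I_j
5: call ListSets with v removed from R_j
```

**Theorem 2** (Dichotomy for listing)**.** *In case 1 of Thm. 1, ListSets outputs exactly the admissible tuples within the bounds, once each, with polynomial delay. In case 2, they cannot be listed in time polynomial in the combined size of input and output unless $\mathrm P=\mathrm{NP}$.*

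The list can be exponentially long, so an investigator will want its cheapest entries first. Given nonnegative rational weights, let $\mathrm{MinCost}(\mathcal C)$ be the problem of finding an admissible tuple within the bounds that minimizes $\sum_j\sum_{v\in\mathbf Z_j}w_j(v)$. To charge only once for a variable used in several roles, one adds a sought set equal to the union of the others.

Call $\mathcal H$ *cost-compatible* if it has a 4-ary fractional polymorphism whose support contains a Siggers operation.

**Theorem 3** (Dichotomy for listing by cost)**.** *If $\mathcal H$ is cost-compatible, then $\mathrm{MinCost}(\mathcal C)$ is solvable in polynomial time, and the admissible tuples within the bounds can be listed in nondecreasing order of cost with polynomial delay. Otherwise $\mathrm{MinCost}(\mathcal C)$ is NP-hard, even on maximal ancestral graphs with directed paths of bounded length. Which case holds is decidable from $\mathcal C$.*

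A formula may have several derivations, any one of which suffices. The dichotomies extend to this situation.

**Corollary 1.** *Consider a finite disjunction of separation criteria with the same given and sought names. Either it admits polynomial-time finding and polynomial-delay listing, or its existence problem is NP-complete. Its minimum-cost problem is solvable in polynomial time or NP-hard.*

## 5 Classifying Concrete Criteria

Unless $\mathrm P=\mathrm{NP}$, Thms. 1–3 divide the criteria into three classes: optimization is easy, finding is easy but optimization is hard, or finding is already hard. We place natural criteria in each class by direct arguments.

**Front-door sets.** Cheapest BD sets are minimum separators in a fixed graph [26]. That argument does not apply to Def. 1, because in condition 3 the set $\mathbf Z$ is an endpoint of the separation and also changes the graph.

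**Example 4.** Take $X\to A\to B\to Y$, $X\leftrightarrow Y$ and $B\leftarrow C\to Y$, with weights $5,1,2$ on $A,B,C$. The cheapest intercepting set is $\{B\}$, but it violates condition 3. In order of cost, the FD sets are $\{B,C\}$, $\{A\}$, $\{A,C\}$ and $\{A,B,C\}$.

Assume $\mathbf R\cap(\mathbf X\cup\mathbf Y)=\emptyset$, and replace each bidirected edge by a latent common parent. Let $\mathbf R'$ contain the nodes of $\mathbf R$ that individually satisfy condition 2. If $\mathbf I\not\subseteq\mathbf R'$, no FD set lies within the bounds. Otherwise put $\mathbf U=An(\mathbf X\cup\mathbf Y\cup\mathbf I)$. Let $\mathbf K$ contain the children of $\mathbf X$ that have a directed path to $\mathbf Y$, possibly of length zero, avoiding $\mathbf X$.

Build a network with a source $s$, a sink $t$, the nodes of $\mathbf U$, and a copy $u^+$ of each $u\in\mathbf U\setminus\mathbf X$. Its arcs are:

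- $u\to u^+$, with capacity $0$ if $u\in\mathbf I$, capacity $w(u)$ if $u\in\mathbf R'\setminus\mathbf I$, and capacity $\infty$ otherwise;
- $s\to u$ for $u\in\mathbf K\cup\mathbf I$ and $y\to t$ for $y\in\mathbf Y$, with capacity $\infty$;
- $u^+\to v$ and $v\to u$, with capacity $\infty$, for each edge $u\to v$ within $\mathbf U$ with $u\notin\mathbf X$.

**Theorem 4** (Minimum-cost FD sets)**.** *An FD set with $\mathbf I\subseteq\mathbf Z\subseteq\mathbf R$ exists if and only if $\mathbf I\subseteq\mathbf R'$ and this network has a finite $s$–$t$ cut. In that case, for any minimum cut, the set $\mathbf I\cup\{u:u\to u^+\text{ is cut}\}$ is such a set of minimum cost. The network has size $O(n+m)$.*

**Harder criteria.** The *napkin formula* [21] identifies some effects for which neither a BD set nor an FD set exists:

$$P(\mathbf y\mid do(\mathbf x))=\frac{\sum_{\mathbf w}P(\mathbf x,\mathbf y\mid\mathbf z,\mathbf w)P(\mathbf w)}{\sum_{\mathbf w}P(\mathbf x\mid\mathbf z,\mathbf w)P(\mathbf w)}.$$

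Its derivation inserts $do(\mathbf z)$, exchanges $do(\mathbf x)$ for $\mathbf x$, and adjusts for $\mathbf W$. For pairwise disjoint sets, these steps require

1. $(\mathbf Y\perp\mathbf Z\mid\mathbf X)$ in $\mathcal G_{\overline{\mathbf X}\,\overline{\mathbf Z}}$;
2. $(\mathbf Y\perp\mathbf X\mid\mathbf Z)$ in $\mathcal G_{\overline{\mathbf Z}\,\underline{\mathbf X}}$;
3. that $\mathbf W$ satisfy the BD criterion relative to $(\mathbf Z,\mathbf X\cup\mathbf Y)$.

We call these conditions the *napkin criterion*.

**Theorem 5** (Hard criteria)**.**

(a) *Deciding whether some $\mathbf Z\subseteq\mathbf R_1$ and $\mathbf W\subseteq\mathbf R_2$ satisfy the napkin criterion is NP-complete, even for a single treatment and a single outcome.*

(b) *Deciding whether one set satisfies the BD criterion for each of four given pairs $(X_a,Y_a)$ is NP-complete, even without bounds. It remains NP-hard if we require only that the BD formula be valid for each pair.*

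(c) *A set within given bounds that d-separates three given disjoint sets pairwise can be found in polynomial time, but finding a cheapest one is NP-hard.*

## 6 Discussion and Conclusions

The results have three main limitations. First, they classify criteria, and a formula can be valid where a particular criterion fails. They describe validity itself when the criterion is complete, as in Thm. 5(b). We do not claim that every formula has a complete separation criterion.

Second, the templates can be very large, and the polynomial bounds depend on the criterion. The general algorithms do not replace specialized linear-time ones [11, 28].

Third, we do not cover criteria that require a walk to be *present*, such as the relevance condition for instruments, where NP-hardness is also known to occur [27]. Nor do we cover admissibility throughout a Markov equivalence class. Classifying these two settings is open.

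Within this scope, the questions that [14] posed for the FD criterion now have a general answer. Two finite tests on a separation criterion determine whether its admissible sets can be found, listed and ranked by cost efficiently, assuming $\mathrm P\ne\mathrm{NP}$.

## A Appendix

### Proof of Lemma 1

Let the tuple be admissible and within the bounds, and fix auxiliary sets that witness this. Let $S(v)$ be the set of states in which some walk reaches $v$, beginning in a start state and following $\delta$. Walks of length zero give $\mathrm{Start}(\tau(v))\subseteq S(v)$. Since no walk is forbidden, $S(v)$ avoids $\mathrm{Stop}(\tau(v))$. Hence $\varphi(v)=(\tau(v),S(v))$ is a label in $U_{\lambda(v)}$. Extending walks by one step, in either direction along an edge, shows that every edge constraint holds.

Conversely, the types in a solution $\varphi(v)=(\tau(v),S(v))$ assign a set to every name. These sets agree with the given sets and the bounds. Consider a walk with states $q_0,\dots,q_r$ that begin in a start state and follow $\delta$. By induction, $q_i\in S(v_i)$ for all $i$. So $q_r\notin\mathrm{Stop}(\tau(v_r))$, and no walk is forbidden. ∎

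### Proof of Lemma 2

A variable that occurs in no constraint can be optimized on its own and removed. Each constraint prescribes a cell and a profile for each of its variables.

The instance is infeasible if some variable receives two different cells. It is also infeasible if two profiles of a variable disagree on a given set, or if one requires and another excludes membership in a sought set. We reject in these cases. Otherwise the profiles of each variable $v$ combine into one profile $\lambda(v)$, and $U_{\lambda(v)}$ is the intersection of their label sets.

Create a node with profile $\lambda(v)$ for each variable, keeping its weights. For each binary constraint, create an edge of the corresponding kind, merging duplicates. The relation $E^\leftrightarrow$ is symmetric, so the orientation of a bidirected constraint does not matter. Forgetting the cells is a cost-preserving bijection from the solutions of the original instance to those of the compiled instance of this graph.

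Directed edges go to later rows, and bidirected edges join distinct cells of one row. So there are no loops or directed cycles, directed paths have fewer than $h$ edges, and no bidirected edge joins a node to one of its ancestors. The graph is thus an ancestral causal diagram, and Lemma 1 applies.

For maximality, consider a path whose interior nodes are all colliders. These nodes share a row, and both endpoints lie in that row or an earlier one. No interior node is then an ancestor of an endpoint. Hence no inducing path joins two nonadjacent nodes. ∎

### Proof of Lemma 3

Every $f_\alpha$ preserves each $U_\lambda$, because $f$ preserves $U_\lambda\times\{\alpha\}$. The Siggers identity passes from $f$ to $f_\alpha$ by substitution.

Suppose that $\mathcal H_h$ contains a copy of $E^e_{\lambda\mu}$ from $\alpha$ to $\beta$, and take four pairs $(a_i,b_i)\in E^e_{\lambda\mu}$. Applying $f$ to their copies gives

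$$\bigl(f_\alpha(a_1,\dots,a_4),\,f_\beta(b_1,\dots,b_4)\bigr)\in E^e_{\lambda\mu}.$$

So an operation that occurs as $f_\alpha$ in two different rows preserves all the directed relations. An operation that occurs twice in one row preserves all the bidirected relations.

If $f_\alpha$ is not a polymorphism, it therefore occurs in only one row, or it occurs only once in the row of $\alpha$. There are $N$ operations. The first possibility accounts for at most $h$ cells per operation, and the second for at most $N$ cells per row. The total is at most $2Nh$. ∎

### Proof of Theorem 1

In case 1, Feasible runs in polynomial time. Each iteration of FindSets preserves feasibility: if no solution has $v\in\mathbf Z_j$, then removing $v$ from $\mathbf R_j$ loses none. After at most $kn$ iterations the bounds coincide, and so they form an admissible tuple.

In case 2, take $h=2N+1$, so that $h^2>2Nh$. By Lemma 3, a Siggers polymorphism of $\mathcal H_h$ would give one of $\mathcal H$. Thus $\mathcal H_h$ has none, and $\mathrm{CSP}(\mathcal H_h)$ is NP-complete by Fact 1. Lemma 2 transfers the hardness, and Lemma 1 gives membership in NP.

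To decide the case, construct $\mathcal H$ and check its $N$ operations of arity four. ∎

### Proof of Proposition 1

Every finite-domain CSP is polynomial-time equivalent to the following problem for some undirected graph $K$ with a loop at every vertex [9, 10]: given a graph and a partial map from its vertices to $K$, extend the map to a homomorphism.

For each vertex $d$ of $K$, introduce a given set $\mathbf X_d$ and an auxiliary set $\mathbf A_d\supseteq\mathbf X_d$. Require the sets $\mathbf A_d$ to partition $\mathbf V$. For each nonadjacent pair $d,d'$, require

$$(\mathbf A_d\perp\mathbf A_{d'}\mid\mathbf W)\ \text{ in }\mathcal G_{\overline{\mathbf W}},\qquad\mathbf W=\mathbf V\setminus(\mathbf A_d\cup\mathbf A_{d'}).$$

This is a premise of Rule 1. In $\mathcal G_{\overline{\mathbf W}}$, every walk through $\mathbf W$ is blocked. So the condition holds exactly when no edge joins $\mathbf A_d$ to $\mathbf A_{d'}$.

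The criterion therefore asks whether the sets $\mathbf X_d$ define a partial map that extends to a homomorphism from the skeleton of $\mathcal G$ to $K$. Loops in an input graph impose no constraint, and every simple graph has an acyclic orientation. The two problems are thus equivalent. ∎

### Proof of Theorem 2

The two recursive calls partition the tuples within the current bounds, so each admissible tuple is output exactly once. The recursion has depth at most $kn$. Every call that passes line 1 has an output below it, and every other call returns after one test. The delay is therefore $O(kn+1)$ calls to Feasible.

In case 2, suppose a listing algorithm ran in time polynomial in input and output size. Run it for its time bound on empty output. There is no admissible tuple exactly when it halts within this bound without output. This would decide an NP-complete problem in polynomial time. ∎

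### Proof of Theorem 3

We will let $h$ tend to infinity, so we need a form of Fact 2 whose arity and probability bound do not depend on the domain. Part (a) below provides it. Part (b) is essentially in [17], and we include its proof for completeness.

**Lemma A.1.** *Let $\mathcal B$ be a structure with costs.*

(a) *If $\mathcal B$ has a cyclic fractional polymorphism, then it has a 4-ary fractional polymorphism that gives probability at least $1/4$ to Siggers operations.*

(b) *If some fractional polymorphism of $\mathcal B$ has a Siggers operation in its support, then $\mathcal B$ has a cyclic fractional polymorphism.*

*Proof.* (a) Let the arity be $q\ge2$. Number the arcs $a\to r$, $r\to a$, $e\to r$, $a\to e$ by $0,1,2,3$. Their tails are $(a,r,e,a)$ and their heads are $(r,a,r,e)$. There are closed walks through $a$ of lengths 2 and 3, and hence one of length $q$. Let its arcs be $\pi(1),\dots,\pi(q)$.

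Draw $f$ from the cyclic fractional polymorphism, draw $t$ uniformly from $\mathbb Z_4$, and put

$$g(x_0,\dots,x_3)=f(x_{\pi(1)+t},\dots,x_{\pi(q)+t}).$$

This is a polymorphism. Each index $\pi(i)+t$ is uniform, so the distribution of $g$ satisfies (1). Along a closed walk, the sequence of heads is a rotation of the sequence of tails. Hence $g$ is Siggers whenever $t=0$.

(b) Consider all operations that occur in supports of fractional polymorphisms. They include the projections, because a uniformly random projection satisfies (1). They are closed under composition, because mixtures and compositions of independent samples satisfy (1). By Fact 3, some fractional polymorphism $\omega$, of arity $q\ge2$, has a cyclic operation in its support.

Let $\sigma$ rotate $D^q$, and put $F_f(x)=(f(x),f(\sigma x),\dots,f(\sigma^{q-1}x))$. This map commutes with $\sigma$. For $f\sim\omega$, it does not increase the expected mean cost of the coordinates. Compose $\ell$ independent such maps and output a uniformly random coordinate. The result is a fractional polymorphism.

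If any sampled $f$ is cyclic, then $F_f\sigma=F_f$, and so the resulting operation is cyclic. This event has probability tending to one as $\ell\to\infty$. Any limit point of these distributions is a cyclic fractional polymorphism. ∎

*The tractable case.* If $\mathcal H$ is cost-compatible, then Lemma A.1(b), Fact 2 and Lemma 1 give the optimal cost for any bounds in polynomial time. Fixing memberships one at a time, while preserving this cost, gives an optimal tuple.

For listing we use Lawler's method [19]. Keep a heap of feasible bounds describing disjoint families of tuples, each stored with its optimum. Remove the cheapest entry and output its tuple. Order that entry's undecided memberships. For each $i$, create bounds that agree with the tuple on the first $i-1$ memberships and disagree on the $i$-th. These at most $kn$ families partition the entry's remaining tuples. Solve them and insert the feasible ones. The heap has at most $2^{kn}$ entries, so each round takes polynomial time.

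*The hard case.* Suppose every $\mathcal H_h$ has a cyclic fractional polymorphism. We show that $\mathcal H$ is then cost-compatible.

Draw $f$ from the fractional polymorphism of $\mathcal H_h$ given by Lemma A.1(a), and independently draw a uniform cell $\alpha$. Let $\omega_h$ be the distribution of $f_\alpha$. It has three properties:

- It satisfies (1), because costs do not depend on cells.
- It gives probability at least $1/4$ to Siggers operations, by Lemma 3.
- It gives probability at most $2N/h$ to operations that are not polymorphisms of $\mathcal H$, again by Lemma 3.

All the $\omega_h$ are distributions on the same $N$ operations, so a subsequence converges. Its limit satisfies (1), is supported on polymorphisms of $\mathcal H$, and gives probability at least $1/4$ to Siggers operations. Thus $\mathcal H$ is cost-compatible.

Consequently, if $\mathcal H$ is not cost-compatible, some $\mathcal H_h$ has no cyclic fractional polymorphism. Fact 2 and Lemma 2 then give NP-hardness.

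*Decidability.* Maximize the probability of the Siggers operations over distributions on the 4-ary polymorphisms of $\mathcal H$, subject to (1). This is a finite linear program. Its value is positive exactly when $\mathcal H$ is cost-compatible. ∎

### Proof of Corollary 1

Delete, one at a time, any disjunct implied by the disjunction of the others. For each remaining disjunct $\mathcal C_i$, fix a diagram with given and sought sets that satisfy $\mathcal C_i$ and no other remaining disjunct.

A separation criterion holds on a disjoint union exactly when it holds on both parts. Add the fixed diagram to any input, with its sets pinned by the bounds and with zero weights. This reduces finding and optimization for $\mathcal C_i$ to the same problems for the disjunction. So the disjunction is hard if some remaining disjunct is hard.

Otherwise, solve each disjunct and take any feasible answer, or the cheapest. ListSets needs only the resulting feasibility test. ∎

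### Proof of Theorem 4

Condition 2 of Def. 1 is equivalent to $\mathbf Z\subseteq\mathbf R'$.

If $\mathbf Z$ is an FD set within the bounds, then so is $\mathbf Z\cap\mathbf U$. Indeed, all directed paths from $\mathbf X$ to $\mathbf Y$ lie in $\mathbf U$. Condition 3 for $\mathbf Z\cap\mathbf U$ depends only on the subgraph on the ancestral set $\mathbf U$, where $\mathcal G_{\underline{\mathbf Z}}$ and $\mathcal G_{\underline{\mathbf Z\cap\mathbf U}}$ agree. Since the weights are nonnegative, we may assume $\mathbf I\subseteq\mathbf Z\subseteq\mathbf R'\cap\mathbf U$.

*Claim.* Such a set $\mathbf Z$ is an FD set if and only if some $\mathbf S\subseteq\mathbf U$ satisfies:

(i) $\mathbf Z\subseteq\mathbf S$ and $\mathbf S\cap\mathbf Y=\emptyset$;

(ii) every edge $u\to v$ within $\mathbf U$ with $u\notin\mathbf X\cup\mathbf Z$ has both ends or neither end in $\mathbf S$;

(iii) $\mathbf K\subseteq\mathbf S$.

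In $\mathcal G_{\underline{\mathbf Z}}$, the ancestors of $\mathbf X\cup\mathbf Y\cup\mathbf Z$ are exactly $\mathbf U$, since a directed path can be stopped at its first node in $\mathbf Z$. By the moralization criterion [18], condition 3 says that deleting $\mathbf X$ disconnects $\mathbf Z$ from $\mathbf Y$ in the moral graph of $\mathcal G_{\underline{\mathbf Z}}$ restricted to $\mathbf U$.

The edges in (ii), taken as undirected, connect the same pairs of nodes outside $\mathbf X$ as that moral graph does after $\mathbf X$ is deleted. In one direction, married parents are connected through their child. In the other, the neighbors of a node of $\mathbf X$ along these edges are its parents, which are married. Hence condition 3 holds exactly when some $\mathbf S$ satisfies (i) and (ii).

Fix such an $\mathbf S$. If condition 1 holds, the path from a node $c\in\mathbf K$ to $\mathbf Y$ meets $\mathbf Z$. Applying (ii) up to its first node in $\mathbf Z$ gives $c\in\mathbf S$, so (iii) holds. Conversely, suppose (iii) holds and some directed path from $\mathbf X$ to $\mathbf Y$ avoids $\mathbf Z$. Its part after the last node of $\mathbf X$ starts in $\mathbf K$, and by (ii) it stays in $\mathbf S$. This contradicts (i) and proves the claim.

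Given $\mathbf Z$ and $\mathbf S$ as in the claim, take the source side $\{s\}\cup\mathbf S\cup\{u^+:u\in\mathbf S\setminus(\mathbf X\cup\mathbf Z)\}$. By (i)–(iii), the only arcs leaving it are $u\to u^+$ for $u\in\mathbf Z$. Its capacity is $w(\mathbf Z\setminus\mathbf I)$.

Conversely, let $\mathbf T$ be the source side of a finite cut. Put $\mathbf S=\mathbf T\cap\mathbf U$ and $\mathbf Z=\mathbf I\cup\{u\in\mathbf S\setminus\mathbf X:u^+\notin\mathbf T\}$. The infinite arcs force $\mathbf Z\subseteq\mathbf R'$ and (i)–(iii). The capacity is again $w(\mathbf Z\setminus\mathbf I)$. So minimum cuts yield minimum-cost FD sets. ∎

### Proof of Theorem 5

Membership in NP in (a) and (b) is immediate. Both reductions start from a 3-CNF formula with exactly three literal occurrences per clause.

**(a)** Begin with $W_0\to Z_0\to X\to Y$, $W_0\leftrightarrow X$ and $W_0\leftrightarrow Y$. A *chain* with *switches* $S_1,\dots,S_r$ has *junctions* $J_0=Z_0,J_1,\dots,J_{r-1},J_r=X$, where the intermediate junctions are new. Its edges are $J_{i-1}\leftarrow S_i\to J_i$ for all $i$, and $J_i\to X$ for $0<i<r$.

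Create a node for each literal occurrence. For each clause, add a chain whose switches are its three occurrences. For each pair $o,o'$ of complementary occurrences, add a chain with two new switches, called *copies*, whose only parents are $o$ and $o'$ respectively. The graph is acyclic. Let $\mathbf R_1$ consist of $Z_0$, the intermediate junctions and the occurrences. Let $\mathbf R_2$ consist of $W_0$ and the copies.

Suppose $(\mathbf Z,\mathbf W)$ is admissible. The path $X\leftarrow Z_0\leftarrow W_0\leftrightarrow Y$ and condition 2 force $Z_0\in\mathbf Z$. In any chain, let $J_i$ be the last junction in $\mathbf Z$. The path $J_i\leftarrow S_{i+1}\to J_{i+1}$, extended to $X$ if necessary, violates condition 3 unless $S_{i+1}\in\mathbf Z\cup\mathbf W$.

Each clause therefore has an occurrence in $\mathbf Z$. Each complementary pair has a copy in $\mathbf W$, and the parent of that copy is outside $\mathbf Z$ because $\mathbf W\cap De(\mathbf Z)=\emptyset$. So the occurrences in $\mathbf Z$ can all be made true, and the formula is satisfiable.

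Conversely, take a satisfying assignment. Put $Z_0$ and the true occurrences in $\mathbf Z$. Put $W_0$ and the copies of false occurrences in $\mathbf W$. Every chain now has a switch in $\mathbf Z\cup\mathbf W$. Add to $\mathbf Z$ the junctions preceding the first such switch. No node of $\mathbf W$ descends from $\mathbf Z$.

Condition 1 holds because the component of $Y$ in the relevant graph is $\{X,Y,W_0\}$. Condition 2 holds because the only path from $Y$ to $X$ in its graph passes through the childless collider $W_0$.

For condition 3, follow an open walk from $\mathbf Z$ in $\mathcal G_{\underline{\mathbf Z}}$. The occurrences in $\mathbf Z$ are isolated, so the walk starts at a junction. It can continue only through a switch $S\notin\mathbf Z\cup\mathbf W$, and both junctions of that switch lie in $\mathbf Z$. There are three possibilities at $S$:

- If the walk enters either junction, it cannot continue.
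- If $S$ is an occurrence and the walk enters one of its copies, it can only return to $S$, since that copy lies in $\mathbf W$.
- If $S$ is a copy, its parent lies in $\mathbf Z$, so the edge to the parent is absent.

The walk never reaches $X$ or $Y$.

**(b)** Begin with $X_a\to Y_a$ for $a=0,1,2,3$. For each occurrence $o$ in position $a\in\{1,2,3\}$ of its clause, add two *inner nodes* joined by $T_o\leftrightarrow F_o$. If $o$ is positive, add $T_o\to X_a$ and $F_o\to Y_a$. If $o$ is negative, add $T_o\to Y_a$ and $F_o\to X_a$. Finally, add the paths

$$X_0\leftrightarrow F_{o_1}\leftrightarrow F_{o_2}\leftrightarrow F_{o_3}\leftrightarrow Y_0\qquad\text{and}\qquad X_0\leftrightarrow T_o\leftrightarrow T_{o'}\leftrightarrow Y_0,$$

the first for each clause $(o_1,o_2,o_3)$ and the second for each positive occurrence $o$ and complementary occurrence $o'$.

A common adjustment set excludes all treatments and outcomes, so it consists of inner nodes. The only proper descendant of $X_a$ is $Y_a$. Hence the BD criterion coincides here with the adjustment criterion of [24], which is necessary and sufficient for validity of the BD formula.

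Let $\mathbf Z$ work for all four pairs. Pairs 1 to 3 force $T_o\in\mathbf Z$ or $F_o\in\mathbf Z$ for every $o$. Pair 0 prevents $\mathbf Z$ from containing all three $F$-nodes of a clause, or two complementary $T$-nodes. Making true the occurrences with $T_o\in\mathbf Z$ therefore satisfies the formula.

Conversely, given a satisfying assignment, let $\mathbf Z$ contain $T_o$ for true $o$ and $F_o$ for false $o$. Each component of $\mathbf Z$ under bidirected edges is a single $T$-node or a proper subset of the $F$-nodes of one clause.

Inner nodes have no parents and one child. An open walk that enters a treatment or outcome by an arrowhead can continue only along some $X_b\to Y_b$, where it ends. So an open walk from $X_0$ to $Y_0$ in $\mathcal G_{\underline{X_0}}$ would be bidirected, with its interior in one component of $\mathbf Z$. No component is adjacent to both $X_0$ and $Y_0$, so pair 0 is separated.

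For $a\ge1$, an open walk in $\mathcal G_{\underline{X_a}}$ would have the form $X_a\leftarrow S\leftrightarrow\cdots\leftrightarrow S'\to Y_a$. Here $S$ and $S'$ are distinct inner nodes in position $a$, both outside $\mathbf Z$, and all nodes between them lie in $\mathbf Z$. Each case is impossible:

- If no node lies between them, they are $F$-nodes of one clause, and so have different positions.
- If the component between them is $\{T_o\}$, they are among $F_o$ and the $T$-nodes complementary to $o$. These all point to treatments or all point to outcomes.
- If the component consists of $F$-nodes, it has at most one inner neighbor outside $\mathbf Z$ in each position.

Thus $\mathbf Z$ works for all four pairs.

**(c)** Let $\mathbf X$ be the union of the three sets. Reject if $\mathbf I$ meets $\mathbf X$, and otherwise remove $\mathbf X$ from $\mathbf R$. Pairwise separation means that each set is separated from the union of the other two. If two sets with union $\mathbf X$ have a separator within the bounds, then $An(\mathbf X\cup\mathbf I)\cap\mathbf R$ is one [26]. This candidate is the same for all three conditions, so testing it solves the search problem.

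For hardness, we reduce from the NP-hard problem of deleting the fewest edges of an undirected graph so as to disconnect three terminals from one another [8]. Replace each edge by a node of weight one that points to its two endpoints. Let the terminals be the three given sets. Put the other original vertices in $\mathbf I$ with weight zero, and let $\mathbf R$ contain all nonterminal nodes. A set $\mathbf Z$ within these bounds separates the terminals pairwise exactly when the edges represented by $\mathbf Z\setminus\mathbf I$ disconnect them. The two optimal costs are equal. ∎
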